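# ON THE NEWTON–MYSOVSKIKH HYPOTHESIS FOR STRONGLY MONOTONE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-step Newton method for $F(x)+G(x)\ni0$ in a Hilbert space. Here $G$ is maximal monotone with modulus $a$, and $F'$ is $q$-Lipschitz and coercive with constant $c>-a$ throughout the domain. The classical Newton–Mysovskikh argument gives convergence if the initial residual $b_0$ satisfies $qb_0/(a+c)^2<2$. We show that $2$ can always be replaced by $2\sqrt2$. It can be replaced by $\sqrt{15}$ if $F'$ is self-adjoint and $G$ is a subdifferential. It can be replaced by $4$, for arbitrary $G$, if $F$ is an affine map plus a monotone superposition operator, $c$ is the coercivity constant of the affine part, and $q$ is the Lipschitz constant supplied by Hölder's inequality. The constant $4$ is best possible. In the first two cases the best constant is at most $4$, and we do not determine it.

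2020 *Mathematics Subject Classification*: 65J15, 47H05, 49M15, 90C53.

*Key words and phrases*: generalized equation, Newton's method, Newton–Mysovskikh hypothesis, center-Lipschitz condition, coercivity, maximal monotone operator, superposition operator, semilocal convergence.

## 1. Introduction

This paper deals with the approximation of the solution $x^*$ of

$$F(x)+G(x)\ni0,\tag{1}$$

where $F$ is differentiable and $G$ is maximal monotone on a real Hilbert space $H$, by the generalized Newton method

$$F(x_n)+F'(x_n)(x_{n+1}-x_n)+G(x_{n+1})\ni0\qquad(n\ge0).\tag{2}$$

Let $L$, $L_0$ and $\eta$ be the Lipschitz constant of $F'$, its center-Lipschitz constant at $x_0$, and the initial residual, each divided by the modulus of strong monotonicity (see (9)). Uko [10] proved convergence of (2) when $2L\eta\le1$. Argyros [1] weakened this to a family of conditions including $(L+L_0)\eta\le1$; see [2] for later refinements for equations. These theorems require coercivity of $F'$ at $x_0$ only.

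Remark 5 of [1] discusses a stronger assumption, used in Uko's local theorem: coercivity of $F'$ throughout the domain. It gives the convergence radius $2/L$ ([10, Thm. 2.5]; see [6] for convex minimization and [9] for other local results). Since $\|x_0-x^*\|\le\eta$, the method then converges if

$$L\eta<2.\tag{3}$$

This is the residual form of the hypothesis of Mysovskikh [7], [5], which appears with the same constant in recent work such as [8]. Using the center-Lipschitz constant in the first step, as in [2], one obtains at once the weaker hypothesis

$$\sqrt{LL_0}\,\eta<2.\tag{4}$$

The radius $2/L$ cannot be enlarged (Example 1). We ask whether the semilocal constant $2$ in (3) is also optimal for this class of problems. We know of no earlier treatment of this question. Under the assumptions (5)–(8) below, which include coercivity throughout the domain, we obtain the following improvements of (3) and (4):

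(a) for arbitrary $F$ and $G$ it suffices that $L\eta<2\sqrt{1+L/L_0}$, and in particular that $L\eta<2\sqrt2$;

(b) if $F'$ is self-adjoint and $G$ is a subdifferential, it suffices that $L\eta<\sqrt{15}=3.87\ldots$;

(c) if $F$ is of superposition type, with the constants specified in Section 4, and $G$ is arbitrary, it suffices that $L\eta<2+2\sqrt{L/L_0}$, and in particular that $L\eta<4$;

(d) a scalar example belonging to all three classes cycles with $L_0=L$ and $L\eta=4$. Thus the constant $4$ in (c) is optimal, and the constant in (b) is within $3.2\%$ of optimal.

In each case we show that the first iterate $x_1$ lies in the convergence ball of radius $2/L$, even when $x_0$ does not. The proofs add up monotonicity inequalities with suitable weights, a technique familiar from performance estimation [4].

## 2. Semilocal analysis of method (2): the general case

The following assumptions are in force in the rest of the paper. The set $D\subseteq H$ is closed and convex and contains the domain of the maximal monotone operator $G$. The operator $F$ is Fréchet-differentiable on an open set containing $D$. We are given $x_0$, $y_0\in G(x_0)$ and $b_0>0$ with $\|F(x_0)+y_0\|\le b_0$. There are constants $0<q_0\le q$, $a\ge0$ and $c>-a$ such that

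$$\|F'(x)-F'(y)\|\le q\|x-y\|\qquad(x,y\in D),\tag{5}$$

$$\|F'(x)-F'(x_0)\|\le q_0\|x-x_0\|\qquad(x\in D),\tag{6}$$

$$\langle y-y',x-x'\rangle\ge a\|x-x'\|^2\qquad(y\in G(x),\ y'\in G(x')),\tag{7}$$

$$\langle F'(z)x,x\rangle\ge c\|x\|^2\qquad(z\in D,\ x\in H).\tag{8}$$

We set

$$\alpha=a+c,\qquad L=q/\alpha,\qquad L_0=q_0/\alpha,\qquad \eta=b_0/\alpha.\tag{9}$$

Open and closed balls are denoted by $U(x,\rho)$ and $\bar U(x,\rho)$. The first lemma is [10, Lemma 2.2], as quoted in [1].

**LEMMA 1.** *If $A$ is a bounded linear operator on $H$ with $\langle Ax,x\rangle\ge c\|x\|^2$ for all $x$, then $Az+G(z)\ni w$ has exactly one solution $z$ for every $w\in H$.*

The second lemma collects standard estimates.

**LEMMA 2.** *Equation (1) has a unique solution $x^*$, the sequence (2) is well defined, and*

$$\|x_{n+1}-x^*\|\le\tfrac L2\|x_n-x^*\|^2\qquad(n\ge0),\tag{10}$$

$$\|x_1-x^*\|\le\tfrac{L_0}2\min\{\|x^*-x_0\|^2,\ \|x_1-x_0\|^2\}.\tag{11}$$

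*If $\|x_1-x^*\|\le\rho<2/L$, then $x_n\to x^*$ and*

$$\|x_n-x^*\|\le\frac2L\Big(\frac{L\rho}2\Big)^{2^{n-1}}\qquad(n\ge1).\tag{12}$$

*Proof.* Let $\tilde G$ be the sum of $G$ and the normal cone operator of $\bar U(x_0,2\eta)$. It is maximal monotone, because $x_0$ lies in the domain of $G$ and in the interior of the ball [3, Ch. II]. By (6), $F$ is Lipschitz on $C=D\cap\bar U(x_0,2\eta)$, say with constant $\kappa$. The map $x\mapsto(I+\lambda\tilde G)^{-1}(x-\lambda F(x))$ sends $C$ into itself and has Lipschitz constant at most
$$\frac{(1-2\lambda c+\lambda^2\kappa^2)^{1/2}}{1+\lambda a},$$
which is less than $1$ for small $\lambda>0$. Its fixed point $x^*$ satisfies $\|x^*-x_0\|\le\eta$, since $F+\tilde G$ is $\alpha$-strongly monotone. The normal cone is therefore trivial at $x^*$, so $x^*$ solves (1). Strong monotonicity gives uniqueness.

By Lemma 1 the iterates exist and lie in $D$. Put
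$$y_{n+1}=-F(x_n)-F'(x_n)(x_{n+1}-x_n)\in G(x_{n+1}).$$
Conditions (7) and (8) give
$$\alpha\|x_{n+1}-x^*\|^2\le\langle F(x^*)-F(x_n)-F'(x_n)(x^*-x_n),\,x_{n+1}-x^*\rangle .$$
With (5) and (6), this yields (10) and the first bound in (11). The second follows from

$$\alpha\|x_1-x^*\|\le\|F(x_1)+y_1\|\le\tfrac{q_0}2\|x_1-x_0\|^2.\tag{13}$$

Finally, (12) follows from (10) by induction. ∎

It remains to estimate $\|x_1-x^*\|$, and for this we normalize the problem. Fix $\bar L\ge L_0$ and put
$$s=\bar L(x^*-x_0),\qquad d=\bar L(x_1-x_0),\qquad e=d-s,\qquad r=-\frac{\bar L}\alpha(F(x_0)+y_0),$$
$$\sigma=\|s\|,\qquad\delta=\|d\|,\qquad\varepsilon=\|e\|,\qquad b=\|r\|.$$
On the convex set $\bar L(D-x_0)$, which contains $0$, $s$ and $d$, define
$$\Phi(z)=\frac{\bar L}\alpha\big[F(x_0+z/\bar L)-F(x_0)\big]-\frac c\alpha z,\qquad
\hat G(z)=\frac{\bar L}\alpha\big[G(x_0+z/\bar L)-y_0\big]-\frac a\alpha z .$$
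Let $K=\Phi'(0)$. By (6) and (8),

$$\Phi(0)=0,\qquad\langle\Phi'(z)x,x\rangle\ge0,\qquad\|\Phi'(z)-K\|\le\|z\|.\tag{14}$$

The operator $\hat G$ is monotone by (7), and (1) and (2) give

$$0\in\hat G(0),\qquad r-s-\Phi(s)\in\hat G(s),\qquad r-d-Kd\in\hat G(d).\tag{15}$$

Comparing these three inclusions in pairs, we obtain

$$\langle r,s\rangle\ge\sigma^2+\langle\Phi(s),s\rangle,\tag{16}$$

$$\langle r,d\rangle\ge\delta^2+\langle Kd,d\rangle,\tag{17}$$

$$\langle\Phi(s)-Kd,e\rangle\ge\varepsilon^2.\tag{18}$$

By (14), (16) and (17), the points $0$, $s$ and $d$ lie in $\bar U(r/2,b/2)$. Together with (11), this gives

$$\max\{\sigma,\delta,\varepsilon\}\le b\le\bar L\eta,\qquad 2\varepsilon\le\min\{\sigma^2,\delta^2\}.\tag{19}$$

We shall also use the elementary inequality

$$b^2\ge2\langle r,z\rangle-\|z\|^2\qquad(z\in H).\tag{20}$$

Our first theorem needs no further structure of $F$ or $G$.

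**THEOREM 1.** *Under (5)–(8),*
$$\|x_1-x^*\|\le\rho_1:=\frac{\sqrt{1+L_0^2\eta^2}-1}{L_0}.$$
*If*

$$L\eta<2\sqrt{1+L/L_0},\tag{21}$$

*then the sequence (2) converges to $x^*$, and (12) holds with $\rho=\rho_1$.*

*Proof.* Take $\bar L=L_0$. We may assume $\varepsilon>0$. Put $B=\varepsilon^2+2\varepsilon$. We claim that $b^2\ge B$. Let
$$\lambda=\frac2{2+\varepsilon},\qquad w=s-\lambda d=(1-\lambda)s-\lambda e=(1-\lambda)d-e,\qquad P=\langle\Phi(s),s\rangle .$$
Note that $1-\lambda=\lambda\varepsilon/2$ and $\lambda B=2\varepsilon$.

We compare $s$ with the point $\lambda d$ on the Newton step. By (14), $\Phi$ is monotone and $\|\Phi(z)-Kz\|\le\|z\|^2/2$. Hence
$$\langle\Phi(s),w\rangle\ge\langle\Phi(\lambda d),w\rangle\ge\lambda\langle Kd,w\rangle-\tfrac12\lambda^2\delta^2\|w\| .$$
The left side equals $(1-\lambda)P-\lambda\langle\Phi(s),e\rangle$, and $\langle Kd,w\rangle\ge-\langle Kd,e\rangle$. So (18) gives
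$$(1-\lambda)P\ge\lambda\varepsilon^2-\tfrac12\lambda^2\delta^2\|w\|.$$
Multiplying by $2/(1-\lambda)=4/(\lambda\varepsilon)$, we get
$$2P\ge4\varepsilon-\frac{2\lambda\delta^2\|w\|}\varepsilon\ge4\varepsilon-\frac2\varepsilon\|w\|^2-\frac{\lambda^2\delta^4}{2\varepsilon}.$$
Since $\|w\|^2=(1-\lambda)\sigma^2+\lambda\varepsilon^2-\lambda(1-\lambda)\delta^2$, this says that

$$2P\ge4\varepsilon-\lambda\sigma^2-2\lambda\varepsilon+\lambda^2\delta^2-\lambda\delta^4/B.\tag{22}$$

Now apply (20) with $z=s+(1-\lambda)d$. Using (16), (17) and $2\langle s,d\rangle=\sigma^2+\delta^2-\varepsilon^2$, we find
$$b^2\ge2\sigma^2+2P+2(1-\lambda)\delta^2-\|z\|^2=\lambda\sigma^2+\lambda(1-\lambda)\delta^2+(1-\lambda)\varepsilon^2+2P .$$
Insert (22), and observe that $(1-\lambda)\varepsilon^2+4\varepsilon-2\lambda\varepsilon=2\varepsilon+(1-\lambda)B=B$. The result is
$$b^2\ge B+\lambda\delta^2(1-\delta^2/B).$$
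This proves the claim if $\delta^2\le B$. If $\delta^2>B$, the claim follows from $b\ge\delta$.

Thus $\varepsilon^2+2\varepsilon\le L_0^2\eta^2$, which is the stated bound. As $\rho_1$ is the positive root of $\rho^2+2\rho/L_0=\eta^2$, condition (21) is equivalent to $\rho_1<2/L$. Lemma 2 now finishes the proof. ∎

**REMARK 1.** Condition (21) is strictly weaker than (4) for all $L$ and $L_0$, since (4) reads $L\eta<2\sqrt{L/L_0}$.

**REMARK 2.** Under (21), and likewise under the convergence hypotheses of Theorems 2 and 3, we have $\|x_n-x^*\|\le\|x_1-x^*\|\le\rho_1<\eta$ for $n\ge1$. All iterates therefore stay in $U(x_0,2\eta)$. Replacing $G$ by the operator $\tilde G$ from the proof of Lemma 2, we see that the assumptions on $F$ are needed only on $D\cap\bar U(x_0,2\eta)$.

## 3. Semilocal analysis for convex minimization

When $F=\nabla f$ and $G=\partial g$, method (2) is the full-step proximal Newton method for minimizing $f+g$. For $g=0$ it is the ordinary Newton method for a strongly convex function with Lipschitz Hessian.

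**THEOREM 2.** *Assume (5)–(8). Suppose that $F'(x)$ is self-adjoint for all $x\in D$, and that $G=\partial g$, where $g$ is proper and lower semicontinuous and $g-\frac a2\|\cdot\|^2$ is convex. If $L_0\eta\le\sqrt{15}$, then*
$$\|x_1-x^*\|\le\rho_2:=2\eta/\sqrt{15}.$$
*If*

$$L\eta<\sqrt{15},\tag{23}$$

*then the sequence (2) converges to $x^*$, and (12) holds with $\rho=\rho_2$.*

*Proof.* Take $\bar L=\sqrt{15}/\eta$, so that $b^2\le15$. We show that $\varepsilon<2$.

The operator $\hat G$ is now cyclically monotone. Applied to the three points in (15), this gives
$$\langle r-d-Kd,e\rangle+\langle r-s-\Phi(s),s\rangle\ge0,$$
that is,

$$\langle r,d\rangle\ge\sigma^2+\langle d,e\rangle+\langle\Phi(s),s\rangle+\langle Kd,e\rangle.\tag{24}$$

Write $\Phi(s)=(K+E)s$, where $E=\int_0^1(\Phi'(\theta s)-K)\,d\theta$ is self-adjoint. For a self-adjoint operator $A$ put
$$S(A)=\tfrac65\langle As,s\rangle+\tfrac65\langle As,e\rangle+\tfrac{13}5\langle Ae,e\rangle .$$
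Adding (16), (17), (24) and (18) with weights $\frac15$, $\frac15$, $\frac45$ and $\frac85$, respectively, we obtain
$$\langle r,\tfrac65s+e\rangle\ge S(I)+S(K)-\langle Es,\tfrac85e-s\rangle .$$
Apply (20) with $z=\frac65s+e$. The terms in $\langle s,e\rangle$ cancel, leaving

$$b^2\ge\tfrac{24}{25}\sigma^2+\tfrac{21}5\varepsilon^2+2S(K)-2\langle Es,\tfrac85e-s\rangle.\tag{25}$$

To estimate the last term, put $p=s+\frac{32}5e$ and $w=9s-\frac{32}5e$. Then
$$80\langle Es,\tfrac85e-s\rangle=\langle Ep,p\rangle-\langle Ew,w\rangle .$$
By (14), $\langle Ep,p\rangle\le\frac\sigma2\|p\|^2$. For $w$ we use $\Phi'(\theta s)-K\ge-\theta\sigma I$ when $\theta\le\frac13$, and $\Phi'(\theta s)-K\ge-K$ when $\theta\ge\frac13$. This gives
$$-\langle Ew,w\rangle\le\tfrac\sigma{18}\|w\|^2+\tfrac23\langle Kw,w\rangle .$$
Since $\|p\|^2+\frac19\|w\|^2=10\sigma^2+\frac{2048}{45}\varepsilon^2$, we conclude that

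$$2\langle Es,\tfrac85e-s\rangle\le\tfrac18\sigma^3+\tfrac{128}{225}\sigma\varepsilon^2+\tfrac1{60}\langle Kw,w\rangle.\tag{26}$$

Moreover,
$$S(K)-\tfrac1{120}\langle Kw,w\rangle=\tfrac{21}{40}\langle Ks,s\rangle+\tfrac{54}{25}\langle Ks,e\rangle+\tfrac{847}{375}\langle Ke,e\rangle\ge0,$$
because $K\ge0$ and $(\frac{54}{25})^2=4.6656<4.7432=4\cdot\frac{21}{40}\cdot\frac{847}{375}$. Hence (25) and (26) yield

$$b^2\ge\tfrac{24}{25}\sigma^2-\tfrac18\sigma^3+\big(\tfrac{21}5-\tfrac{128}{225}\sigma\big)\varepsilon^2.\tag{27}$$

Suppose that $\varepsilon\ge2$. By (19), $2\le\sigma\le4$, so the coefficient of $\varepsilon^2$ in (27) is positive. Therefore
$$b^2\ge V(\sigma):=\tfrac{84}5-\tfrac{512}{225}\sigma+\tfrac{24}{25}\sigma^2-\tfrac18\sigma^3 .$$
The derivative $V'$ is concave and $V'(2)=\frac{29}{450}>0$. Thus $V$ attains its minimum over $[2,4]$ at an endpoint. But $V(2)=15+\frac4{45}$ and $V(4)=15+\frac{13}{225}$, which contradicts $b^2\le15$.

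So $\|x_1-x^*\|<2/\bar L=\rho_2$. Condition (23) implies both $L_0\eta\le\sqrt{15}$ and $\rho_2<2/L$, and Lemma 2 applies. ∎

## 4. Semilocal analysis for superposition operators

In this section $G$ is again an arbitrary maximal monotone operator satisfying (7). Let $(\Omega,\nu)$ be a measure space, and let $\Lambda:H\to L^3(\nu)$ be linear with $\|\Lambda\|\le1$. We say that $F$ is *of superposition type* if

$$F(x)=Mx-f+\Lambda^*\big[j(\cdot,\Lambda x)\big],\tag{28}$$

where:

- $f\in H$, and $M$ is bounded and linear, not necessarily self-adjoint, with $\langle Mx,x\rangle\ge c\|x\|^2$;
- $j(\omega,t)$ is measurable in $\omega$, and nondecreasing and continuously differentiable in $t$;
- $j(\cdot,0)\in L^{3/2}(\nu)$ and $j'(\cdot,0)\in L^3(\nu)$, where $j'=\partial j/\partial t$;
- with $\xi=\Lambda x_0$, for almost all $\omega$ and all real $t,t'$,

$$|j'(\omega,t)-j'(\omega,t')|\le q|t-t'|,\qquad|j'(\omega,t)-j'(\omega,\xi(\omega))|\le q_0|t-\xi(\omega)|.\tag{29}$$

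By Hölder's inequality, $F$ is then Fréchet-differentiable and satisfies (5), (6) and (8) on $D=H$ with these constants. An operator $\Lambda$ of any norm is admitted after rescaling, which multiplies $q$ and $q_0$ by $\|\Lambda\|^3$.

**REMARK 3.** The class (28) includes the following, provided $a+c>0$:

- componentwise nonlinearities on $\mathbb R^m$, with counting measure and $\Lambda=I$;
- logistic regression with a strongly convex, possibly nonsmooth, penalty;
- semilinear elliptic variational inequalities whose nonlinearity satisfies the conditions on $j$, with $\Lambda$ the embedding of $H^1_0$ into $L^3$.

In the componentwise case, the least $q$ in (29) is also the least $q$ in (5). In general it may be larger.

We need a scalar inequality. Given $0<u\le2$, put $\varepsilon_0=u^2/2$ and $v=u+\varepsilon_0$, and define $\gamma$, $\mu$, $\beta$ by

$$\gamma=\frac u{u^2+uv+v^2},\qquad\mu\varepsilon_0=\frac{3u}2+\frac{3\gamma(u^2+v^2)}u,\qquad3\beta\varepsilon_0^2=\mu\varepsilon_0-3\gamma v^2.\tag{30}$$

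**LEMMA 3.** *We have $0\le3\beta\varepsilon_0\le\mu$ and*

$$\mu\varepsilon_0^2-\beta\varepsilon_0^3-\gamma(u^3+v^3)=u\varepsilon_0.\tag{31}$$

*Let $\psi:\mathbb R\to[0,\infty)$ be continuous, put $k=\psi(0)$, and suppose that $|\psi(t)-k|\le|t|$ for all $t$. For real $s,d$ put $e=d-s$ and $X=\int_0^s\psi(t)\,dt$. Then*

$$\mu e(X-kd)-Xs-kd^2\le\gamma(|s|^3+|d|^3)+\beta|e|^3.\tag{32}$$

*Proof.* Let $N=u^2+uv+v^2$. As $u\le2$ and $v^2\le N$,
$$\gamma v^2=\frac u2\cdot\frac{v^2}N+\frac u2\cdot\frac{v^2}N\le\frac u2+\frac{v^2}N\le\frac{\mu\varepsilon_0}3 .$$
Hence $0\le3\beta\varepsilon_0\le\mu$.

Consider the cubic form
$$\Gamma(x,y)=\gamma\big(x^3+(x+y)^3\big)+\beta y^3-\tfrac12x^2(\mu y-x).$$
By (30), both partial derivatives of $\Gamma$ vanish at $(u,\varepsilon_0)$. Euler's identity gives $\Gamma(u,\varepsilon_0)=0$, which is (31). The function $\Gamma(u,\cdot)$ is convex on $[0,\infty)$, so it is nonnegative there. By homogeneity and continuity,

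$$\Gamma(x,y)\ge0\qquad(x,y\ge0).\tag{33}$$

Replacing $s,d,\psi(t)$ by $-s,-d,\psi(-t)$ if necessary, we may assume $s\ge0$. Then $X\ge0$. The left side of (32) is
$$J=X(\mu e-s)-kd(\mu e+d).$$

*Case 1: $\mu e\ge s$.* Here $e\ge0$. Since $X\le ks+s^2/2$,
$$J\le\tfrac12s^2(\mu e-s)-k(\mu e^2+s^2+d^2)\le\tfrac12s^2(\mu e-s).$$
Now (32) follows from $\Gamma(s,e)\ge0$.

*Case 2: $\mu e<s$ and $d(\mu e+d)\ge0$.* Here $J\le0$.

*Case 3: $\mu e<s$ and $d(\mu e+d)<0$.* Here $de<0$. As $s=d-e\ge0$, we have $d>0>e$, $s=d+|e|$ and $\mu|e|>d$. Also $X\ge\int_0^d\psi(t)\,dt\ge kd-d^2/2$. Therefore
$$J=kd(\mu|e|-d)-X(\mu|e|+s)\le(kd-X)(\mu|e|-d)\le\tfrac12d^2(\mu|e|-d).$$
Now (32) follows from $\Gamma(d,|e|)\ge0$. ∎

We can now prove the main result of this section.

**THEOREM 3.** *Let $F$ be of superposition type, with $c$, $q$, $q_0$ as in (28)–(29). Let $G$ be maximal monotone and satisfy (7), with $a+c>0$. If $L_0\eta\le4$, then*

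$$\|x_1-x^*\|\le\rho_3:=\frac{\big(\sqrt{1+2L_0\eta}-1\big)^2}{2L_0}.\tag{34}$$

*If*

$$L\eta<2+2\sqrt{L/L_0},\tag{35}$$

*and in particular if $L\eta<4$, then the sequence (2) converges to $x^*$, and (12) holds with $\rho=\rho_3$.*

*Proof.* Take $\bar L=L_0$, so that $b\le4$. Subtract the monotone linear map $(M-cI)/\alpha$ from $\Phi$ and from $K$, and add it to $\hat G$. Relations (14)–(19) remain valid. We now have
$$\langle\Phi(s),z\rangle=\int_\Omega\Big(\int_0^{\Lambda s}\psi(\omega,t)\,dt\Big)\Lambda z\,d\nu,\qquad
\langle Kd,z\rangle=\int_\Omega\psi(\omega,0)\,\Lambda d\,\Lambda z\,d\nu,$$
where $\psi(\omega,t)=\alpha^{-1}j'(\omega,\xi(\omega)+t/L_0)$. By (29), $\psi(\omega,\cdot)$ satisfies the hypotheses of Lemma 3 for almost all $\omega$.

We may assume $\varepsilon>0$. Put $\varepsilon_0=\min\{\varepsilon,2\}$, $u=\sqrt{2\varepsilon_0}$ and $v=u+\varepsilon_0$, and take $\gamma,\mu,\beta$ from (30). Since $\varepsilon\le b\le4$, we have $\varepsilon_0\le\varepsilon\le2\varepsilon_0$.

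Apply (32) to the numbers $\Lambda s(\omega)$ and $\Lambda d(\omega)$, and integrate. Using (18) and $\|\Lambda\|\le1$, we get

$$\langle\Phi(s),s\rangle+\langle Kd,d\rangle\ge\mu\varepsilon^2-\beta\varepsilon^3-\gamma(\sigma^3+\delta^3).\tag{36}$$

Let $\theta=v/(u+v)$, and apply (20) with $z=\theta(s+d)$. By (16), (17), (36) and $\|s+d\|^2=2\sigma^2+2\delta^2-\varepsilon^2$,

$$b^2\ge2\theta\big[\chi(\sigma)+\chi(\delta)+\mu\varepsilon^2-\beta\varepsilon^3\big]+\theta^2\varepsilon^2,\qquad\chi(t):=(1-\theta)t^2-\gamma t^3.\tag{37}$$

Suppose that $b\le v$. Then $\sigma,\delta\in[u,v]$ by (19). The choice of $\gamma$ gives $\chi(u)=\chi(v)$, and $\chi$ first increases and then decreases on $[0,\infty)$. Hence
$$\chi(\sigma)+\chi(\delta)\ge\chi(u)+\chi(v).$$
The function $\mu t^2-\beta t^3$ is nondecreasing on $[0,2\varepsilon_0]$, because $3\beta\varepsilon_0\le\mu$. So (37) and (31) give
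$$b^2\ge2\theta\big[(1-\theta)(u^2+v^2)+u\varepsilon_0\big]+\theta^2\varepsilon^2 .$$
As $u^2+v^2+u\varepsilon_0=v(u+v)$ and $2u^2+2v^2-\varepsilon_0^2=(u+v)^2$, we have shown that

$$b\le v\quad\Longrightarrow\quad b^2\ge v^2+\theta^2(\varepsilon^2-\varepsilon_0^2).\tag{38}$$

If $\varepsilon>2$, then $v=4\ge b$, and (38) gives $b>4$, which is false. Hence $\varepsilon=\varepsilon_0$. By (38), $b<v$ is impossible. Therefore
$$\varepsilon+\sqrt{2\varepsilon}=v\le b\le L_0\eta,$$
which is (34).

Finally, (35) implies $L_0\eta<2L_0/L+2\sqrt{L_0/L}\le4$. Since $\rho_3$ is the root of $\rho+\sqrt{2\rho/L_0}=\eta$, condition (35) is equivalent to $\rho_3<2/L$. Lemma 2 gives the remaining assertions. ∎

The Mysovskikh hypothesis is often written in terms of the first step, as $L\|x_1-x_0\|<2$. This form improves as well.

**PROPOSITION 1.** *Let $h=2\sqrt2$, $\sqrt{15}$ or $4$, according as $F$ and $G$ are as in Theorem 1, 2 or 3. If*

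$$\sqrt{LL_0}\,\|x_1-x_0\|<\sqrt{2h},\tag{39}$$

*then the sequence (2) converges to $x^*$.*

*Proof.* If $x_1=x_0$, this point solves (1). Otherwise, restart the method at $x_1$, where (6) and the second inequality in (29) hold with $q$ in place of $q_0$. By (13), the new value of $\eta$ may be taken to be $\frac{L_0}2\|x_1-x_0\|^2$. By (39) it satisfies $L\eta<h$, so the corresponding theorem applies. ∎

We close with three examples. The first two establish the optimality statements, and the third compares the hypotheses numerically.

**EXAMPLE 1.** Let $H=\mathbb R$, $G=0$ and
$$F(x)=x+\int_0^x\big|\,|t|-2\,\big|\,dt .$$
This problem belongs to the classes of all three theorems, with $a=0$, $c=1$, $L=L_0=1$ and $x^*=0$. The function $F$ is odd, $F(2)=4$ and $F'(2)=1$. From $x_0=2$ the iterates are $2,-2,2,\dots$, and $L\eta=4$. So the constant $4$ in Theorem 3 cannot be increased, and the strict inequality is needed. The same cycle shows that the local radius $2/L$ is optimal.

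From $x_0=2+2\sqrt2$ we have $F(x_0)=8+2\sqrt2$ and $F'(x_0)=1+2\sqrt2$. Hence $x_1=2$, and the method cycles with $L|x_1-x_0|=2\sqrt2$. So the constant in (39) is also optimal when $h=4$.

**EXAMPLE 2.** Let $H=\mathbb R$, $G=0$, $x_0=0$ and $F(x)=x+\frac12x|x|-\eta$. Then $L_0=1$, $x_1=\eta$ and $x^*=\sqrt{1+2\eta}-1$. Thus equality holds in (34) for every $\eta\in(0,4]$.

**EXAMPLE 3.** Let $H=\mathbb R^m$ and $x_0=0$. Let $G$ be any maximal monotone operator with $0\in G(0)$, and take $a=0$. For instance, the normal cone operator of $\mathbb R^m_+$ gives a complementarity problem. Let
$$F(x)=Mx+(x_i-\sin x_i)_{i=1}^m-f,$$
where the least eigenvalue of the symmetric part of $M$ is $1$. Then $L=1$ and $\eta=\|f\|$. Since $1-\cos t\le\frac34|t|$, we may take $L_0=\frac34$.

*Comparison table*

| Hypothesis | Resulting bound on the norm of $f$ |
|---|---|
| $2L\eta\le1$, from [10] | $0.5$ |
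| $(L+L_0)\eta\le1$, from [1] | $0.571\ldots$ |
| (3) | $2$ |
| (4) | $2.309\ldots$ |
| (21) | $3.055\ldots$ |
| (35) | $4.309\ldots$ |

**REMARK 4.** The semilocal theorems of [1] and [10] are not special cases of ours, because they assume coercivity only at $x_0$, possibly with a larger constant. Optimality of (35) is claimed only for $L_0=L$. By Example 1, the best constant in a hypothesis of the form $L\eta<h$ lies in $[2\sqrt2,4]$ for the class of Theorem 1, and in $[\sqrt{15},4]$ for the class of Theorem 2. We do not know whether it equals $4$ in either case.
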